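# An elementary proof of the variance expansion for Bernstein estimators of distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Leblanc (2012) gave a second-order expansion for the variance of the Bernstein estimator of a twice continuously differentiable distribution function on $[0,1]$, and used it to show that this estimator can outperform the empirical distribution function. Ouimet (2021a,b) corrected one constant in the expansion. We give a short, self-contained proof of the corrected theorem under the original assumption. The variance is written in terms of the mean difference of two binomial variables, which is bounded from above and below by means of a single Gaussian integral. No normal approximation to the binomial is needed. The resulting error bound is explicit, of smaller order than the original one, and uniform on the closed interval. The expansion of the mean integrated squared error therefore follows by direct integration, and the deficiency theorem by a few lines of algebra.

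**Keywords** Bernstein polynomials · Distribution function estimation · Gini mean difference · Mean integrated squared error · Deficiency

## 1 Introduction

Consider i.i.d. observations $X_1,\ldots,X_n$ from a distribution function $F$ with density $f$ on $[0,1]$, and write $F_n$ for their empirical distribution function. The Bernstein estimator of order $m\ge1$, studied by Babu et al. (2002), is

$$\hat F_{m,n}(x)=\sum_{k=0}^m F_n(k/m)P_{k,m}(x),\qquad P_{k,m}(x)=\binom mk x^k(1-x)^{m-k}. \tag{1}$$

Its expectation is the Bernstein polynomial $B_m(x)=\sum_{k=0}^m F(k/m)P_{k,m}(x)$.

The main theorem of Leblanc (2012) states that, for $F\in C^2[0,1]$, smoothing introduces a bias of order $m^{-1}$ and lowers the variance by $m^{-1/2}n^{-1}V(x)$, up to smaller terms. His results on the mean squared error (MSE), the mean integrated squared error (MISE) and deficiency all rest on this variance reduction. One correction is needed. The function $V$ is printed there as $f(x)[2x(1-x)/\pi]^{1/2}$, and with that value the expansion is false at every $x\in(0,1)$ with $f(x)>0$. The right value is

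$$V(x)=f(x)\big[x(1-x)/\pi\big]^{1/2},$$

as was discovered by Ouimet (2021a, Remark 2; 2021b, Remark 3.4). It is the corrected theorem that we prove.

The earlier proofs approximate binomial probabilities by normal ones. Leblanc splits the second moment into diagonal and off-diagonal sums and estimates them in two lemmas, using the refined continuity correction of Cressie (1978). The closest work to ours is that of Ouimet (2021a,b). He expands $F$ at the minimum of two independent indices and evaluates the resulting double sum by Gaussian approximation, through a local limit theorem. The Poisson case in Ouimet (2021b, Lemma 3.6) shows the steps: a local limit theorem, a tail bound, removal of the diagonal, and a Gaussian double integral. One can replace these steps by the central limit theorem and uniform integrability. Either way, the outcome is a limit at each fixed interior point, without a rate, and a further argument is needed before it can be integrated in $x$. Pointwise remainders also appear in the recent extension by Gharbi et al. (2025).

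Our proof replaces the normal approximation by the inequalities

$$e^{-a\tan^2t}\le 1-a\sin^2t\le e^{-a\sin^2t}\qquad(0\le a\le1,\ 0<t<\pi/2).$$

Inserted in an exact formula for the mean difference of two binomial variables, the two sides lead to the same Gaussian integral, taken over $(0,\infty)$ and over $(0,1)$. This determines the mean difference to within $1/\pi$, for all $m$ and $x$ at once. Apart from this step, the variance expansion needs only Taylor's formula.

The ingredients have earlier sources. Working with two independent indices and expanding $F$ about $x$ is the starting point of Leblanc and Ouimet; see also Lyu et al. (2026) for Poisson weights. The probabilistic view of (1) is developed by Adell et al. (2025), who obtain non-asymptotic confidence bounds. Exact formulas for the binomial mean difference go back at least to Ramasubban (1958), and Fourier representations of mean differences are discussed by Milewska et al. (2022) and Toscani (2022). Comparing a characteristic function with a Gaussian inside such an integral is familiar from Haagerup (1981). The pairing of sine and tangent substitutions comes from the textbook derivation of the Gaussian integral from Wallis' integrals. Our contribution is to combine these into a short proof with a uniform error bound, which we have not seen stated for this estimator.

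Section 2 contains the main theorem. Sections 3, 4 and 5 treat asymptotic normality, the MISE and deficiency, and Sect. 6 gives a numerical illustration. Theorems 1–4 and Corollaries 1–3 are numbered as in Leblanc (2012). All proofs are in the Appendix, and none uses a result from the papers above.

## 2 Bias, variance and MSE

As in Leblanc (2012), we assume throughout that

$$F\text{ is twice continuously differentiable on }[0,1],\quad\text{with }F(0)=0\text{ and }F(1)=1. \tag{2}$$

We set $M=\max_{[0,1]}|f'|$ and

$$b(x)=\tfrac12x(1-x)f'(x),\qquad \sigma^2(x)=F(x)[1-F(x)],\qquad V(x)=f(x)\big[x(1-x)/\pi\big]^{1/2}.$$

In statements about sequences, $m=m_n$ is an integer depending on $n$.

**Theorem 1** *Suppose that (2) holds.*

(i) *As $m\to\infty$, uniformly in $x\in[0,1]$,*

$$\operatorname{Bias}\big[\hat F_{m,n}(x)\big]=B_m(x)-F(x)=m^{-1}b(x)+o(m^{-1}).$$

(ii) *For all $m,n\ge1$ and all $x\in[0,1]$,*

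$$\Big|\operatorname{Var}\big[\hat F_{m,n}(x)\big]-n^{-1}\sigma^2(x)+m^{-1/2}n^{-1}V(x)\Big|\le\frac1{mn}\Big[Mx(1-x)+\frac{f(x)}{2\pi}\Big]. \tag{3}$$

Part (i) is Voronovskaya's classical theorem (see Lorentz 1986, Section 1.6); we include its usual proof. Part (ii) replaces the original remainder, which is $o(m^{-1/2}n^{-1})$ at each fixed $x\in(0,1)$, by one that is $O(m^{-1}n^{-1})$ uniformly. Since (3) determines the coefficient of $m^{-1/2}n^{-1}$, it also confirms Ouimet's correction.

Adding the squared bias to the variance gives, as $m\to\infty$ and uniformly in $x\in[0,1]$,

$$\operatorname{MSE}\big[\hat F_{m,n}(x)\big]=n^{-1}\sigma^2(x)-m^{-1/2}n^{-1}V(x)+m^{-2}b^2(x)+O(m^{-1}n^{-1})+o(m^{-2}). \tag{4}$$

The first term is exactly $\operatorname{MSE}[F_n(x)]$. The next two determine the best order.

**Corollary 1** *Suppose that (2) holds, and fix $x\in(0,1)$ with $f(x)f'(x)\ne0$. If $m\sim n^{2/3}[4b^2(x)/V(x)]^{2/3}$, then*

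$$\operatorname{MSE}\big[\hat F_{m,n}(x)\big]=n^{-1}\sigma^2(x)-\frac34\Big[\frac{V^4(x)}{4b^2(x)}\Big]^{1/3}n^{-4/3}+o(n^{-4/3}).$$

*No sequence $m\to\infty$ improves on this by more than $o(n^{-4/3})$.*

## 3 Limiting distribution

To first order, the centred estimator coincides with the centred empirical distribution function. The next result therefore needs only the classical central limit theorem for $F_n(x)$. This is the only place where a probabilistic limit theorem is used.

**Theorem 2** *Suppose that (2) holds, that $0<F(x)<1$ and that $m,n\to\infty$. Then*

$$n^{1/2}\big(\hat F_{m,n}(x)-B_m(x)\big)\xrightarrow{\mathcal D}N\big(0,\sigma^2(x)\big).$$

Theorem 1(i) and Slutsky's lemma allow us to centre at $F(x)$ instead.

**Corollary 2** *Under the conditions of Theorem 2, suppose that $m^{-1}n^{1/2}\to\lambda\in[0,\infty)$. Then*

$$n^{1/2}\big(\hat F_{m,n}(x)-F(x)\big)\xrightarrow{\mathcal D}N\big(\lambda b(x),\sigma^2(x)\big).$$

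Leblanc (2012) proves Theorem 2 through Lindeberg's condition. He notes that the case $\lambda=0$ of the corollary also follows from an almost sure comparison with $F_n$. Our proof makes that comparison in mean square.

## 4 MISE of the estimator

Let $\operatorname{MISE}[\hat F]=\mathbb E\int_0^1[\hat F(x)-F(x)]^2\,\mathrm dx$, and put

$$C_1=\int_0^1\sigma^2(x)\,\mathrm dx,\qquad C_2=\int_0^1V(x)\,\mathrm dx,\qquad C_3=\int_0^1b^2(x)\,\mathrm dx.$$

Under (2), $C_1$ and $C_2$ are positive, and so is $C_3$ unless $f$ is uniform. Leblanc points out that his MSE expansion cannot simply be integrated, because its remainder is only pointwise. Expansion (4) can.

**Theorem 3** *Suppose that (2) holds. As $m\to\infty$,*

$$\operatorname{MISE}\big[\hat F_{m,n}\big]=n^{-1}C_1-m^{-1/2}n^{-1}C_2+m^{-2}C_3+O(m^{-1}n^{-1})+o(m^{-2}).$$

**Corollary 3** *Suppose that (2) holds and that $C_3>0$. If $m\sim n^{2/3}[4C_3/C_2]^{2/3}$, then*

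$$\operatorname{MISE}\big[\hat F_{m,n}\big]=n^{-1}C_1-\frac34\Big[\frac{C_2^4}{4C_3}\Big]^{1/3}n^{-4/3}+o(n^{-4/3}).$$

*No sequence $m\to\infty$ improves on this by more than $o(n^{-4/3})$.*

## 5 Relative deficiency of the empirical distribution function

Deficiency, in the sense of Hodges and Lehmann (1970), counts the extra observations that one estimator needs in order to match another. The relevant local and global sample sizes are

$$i_L(n,x)=\min\big\{k\ge1:\operatorname{MSE}[F_k(x)]\le\operatorname{MSE}[\hat F_{m,n}(x)]\big\},$$

$$i_G(n)=\min\big\{k\ge1:\operatorname{MISE}[F_k]\le\operatorname{MISE}[\hat F_{m,n}]\big\}.$$

**Theorem 4** *Suppose that (2) holds and that $m,n\to\infty$. Let $(i(n),\theta,\gamma)$ denote either*

$$\Big(i_L(n,x),\ \frac{V(x)}{\sigma^2(x)},\ \frac{b^2(x)}{\sigma^2(x)}\Big)\qquad\text{or}\qquad\Big(i_G(n),\ \frac{C_2}{C_1},\ \frac{C_3}{C_1}\Big),$$

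*where, in the first case, $x$ is fixed and $0<F(x)<1$. If $mn^{-1/2}\to\infty$, then $i(n)/n\to1$. Moreover,*

(i) *if $mn^{-2/3}\to\infty$ and $mn^{-2}\to0$, then $i(n)-n=m^{-1/2}n\,[\theta+o(1)]$;*

(ii) *if $mn^{-2/3}\to c\in(0,\infty)$, then $i(n)-n=n^{2/3}\,[c^{-1/2}\theta-c^{-2}\gamma+o(1)]$.*

The condition $0<F(x)<1$ is implicit in the original statement, which also divides by $\sigma^2(x)$. It cannot be dropped, since $i_L(n,x)=1$ whenever $\sigma^2(x)=0$.

## 6 Numerical illustration

For the Beta(2,1) distribution, $C_2=\sqrt\pi/8$ and $C_3=1/30$, so Corollary 3 recommends $m\approx0.713\,n^{2/3}$. The table compares this value with the one given by the uncorrected constant, and with the best order found by simulation in Leblanc (2012, Table 1).

| $n$ | Uncorrected constant | Corollary 3 | Simulation |
|---|---|---|---|
| 20 | 4.2 | 5.3 | 7 |
| 50 | 7.7 | 9.7 | 11 |
| 100 | 12.2 | 15.4 | 16 |

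The corrected value is closer to the simulated one at each sample size.

## 7 Conclusion

For $F\in C^2[0,1]$, the variance reduction achieved by Bernstein smoothing follows from one exact identity, Taylor's formula and a two-sided bound on the binomial mean difference. That bound holds for every $m$ and $x$. As a result, the local and global theories follow from the single inequality (3) and the classical bias expansion, with no separate treatment of the boundary.

## Appendix

Fix $m\ge1$ and $x\in[0,1]$. Let $K$ and $L$ be independent Binomial$(m,x)$ variables, and put $U=K/m$ and $W=L/m$. We need one lemma.

**Lemma 1** *For all $m\ge1$ and $x\in[0,1]$,*

$$0\le 2\big[mx(1-x)/\pi\big]^{1/2}-\mathbb E|K-L|\le1/\pi.$$

*Proof* The cases $x=0,1$ are trivial, so let $a=4x(1-x)\in(0,1]$. For an integer $d$ and $0<t<\pi/2$, summing a geometric series gives Fejér's identity

$$\frac{1-\cos2dt}{2\sin^2t}=\Big|\sum_{j=1}^{|d|}e^{2\mathrm ijt}\Big|^2=\sum_{j,k=1}^{|d|}\cos\big(2(j-k)t\big).$$

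The right side has integral $\pi|d|/2$ over $(0,\pi/2)$, since only the terms with $j=k$ contribute. Take $d=K-L$ and note that

$$\mathbb E\cos\big(2(K-L)t\big)=|1-x+xe^{2\mathrm it}|^{2m}=(1-a\sin^2t)^m.$$

We obtain

$$\pi\,\mathbb E|K-L|=\int_0^{\pi/2}\frac{1-(1-a\sin^2t)^m}{\sin^2t}\,\mathrm dt. \tag{5}$$

Next,

$$e^{-a\tan^2t}\le1-a\sin^2t\le e^{-a\sin^2t}.$$

Both inequalities come from $1+y\le e^y$. For the left one, use also $(1-a\sin^2t)^{-1}\le1+a\tan^2t$, which holds because $1-a\sin^2t\ge\cos^2t$.

With $g(s)=(1-e^{-mas^2})/s^2$, the integrand in (5) is therefore at most $g(\tan t)/\cos^2t$ and at least $g(\sin t)\ge g(\sin t)\cos t$. The substitutions $s=\tan t$ and $s=\sin t$ give

$$\int_0^1g(s)\,\mathrm ds\le\pi\,\mathbb E|K-L|\le\int_0^\infty g(s)\,\mathrm ds.$$

The two bounds differ by at most $\int_1^\infty s^{-2}\,\mathrm ds=1$. Integrating by parts, the upper one equals $2ma\int_0^\infty e^{-mas^2}\,\mathrm ds=(\pi ma)^{1/2}$. Division by $\pi$ finishes the proof. □

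*Proof of Theorem 1* Write $F(u)=F(x)+f(x)(u-x)+r(u)$. By Taylor's formula, $r(u)=\frac12f'(\xi)(u-x)^2$ for some $\xi$ between $x$ and $u$. Since $U$ has mean $x$ and variance $x(1-x)/m$, and $B_m(x)=\mathbb EF(U)$,

$$B_m(x)-F(x)=\mathbb E\,r(U)\qquad\text{and}\qquad\mathbb E|r(U)|\le\rho:=\frac{Mx(1-x)}{2m}. \tag{6}$$

We start with (ii). The estimator $\hat F_{m,n}(x)$ is the average of the i.i.d. variables

$$Y_i=\sum_{k=0}^m\mathbb I(X_i\le k/m)P_{k,m}(x),$$

whose mean is $B_m(x)$. Expanding the square and using $\min(p,q)=\frac12(p+q-|p-q|)$,

$$\mathbb EY_1^2=\mathbb E\min\{F(U),F(W)\}=B_m(x)-\tfrac12\mathbb E|F(U)-F(W)|.$$

This gives the exact identity

$$n\operatorname{Var}\big[\hat F_{m,n}(x)\big]=B_m(x)[1-B_m(x)]-\tfrac12\mathbb E|F(U)-F(W)|. \tag{7}$$

The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$, so (6) shows that $B_m(x)[1-B_m(x)]$ is within $\rho$ of $\sigma^2(x)$. Also,

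$$F(U)-F(W)=m^{-1}f(x)(K-L)+r(U)-r(W),$$

so, by the triangle inequality, $\frac12\mathbb E|F(U)-F(W)|$ is within $\rho$ of $f(x)\,\mathbb E|K-L|/(2m)$. By Lemma 1, this last quantity is within $f(x)/(2\pi m)$ of $m^{-1/2}V(x)$. Adding the three errors in (7) and dividing by $n$ proves (3).

For (i), let $\varepsilon>0$. By uniform continuity, there is $\eta>0$ such that $|f'(y)-f'(z)|\le\varepsilon+2M\eta^{-2}(y-z)^2$ for all $y,z\in[0,1]$. Hence

$$\big|r(u)-\tfrac12f'(x)(u-x)^2\big|\le\tfrac12\varepsilon(u-x)^2+M\eta^{-2}(u-x)^4.$$

The second and fourth central moments of a Bernoulli variable are at most $1/4$, so $\mathbb E(U-x)^4\le m^{-4}(m/4+3m^2/16)\le m^{-2}$. Taking $u=U$ and using (6),

$$m\,\big|B_m(x)-F(x)-m^{-1}b(x)\big|\le\varepsilon/8+M\eta^{-2}m^{-1}.$$

This bound does not depend on $x$, and $\varepsilon$ is arbitrary. □

*Proof of Theorem 2* The difference $\hat F_{m,n}(x)-F_n(x)$ is the average of the i.i.d. variables $Z_i=Y_i-\mathbb I(X_i\le x)$, and $|Z_i|\le1$. Thus

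$$n\operatorname{Var}\big[\hat F_{m,n}(x)-F_n(x)\big]\le\mathbb E|Z_1|\le\sum_{k=0}^m|F(k/m)-F(x)|\,P_{k,m}(x)\le\frac{\max f}{2m^{1/2}},$$

where the last step uses $\mathbb E|U-x|\le(\operatorname{Var}U)^{1/2}$. It follows that $n^{1/2}(\hat F_{m,n}(x)-B_m(x))$ and $n^{1/2}(F_n(x)-F(x))$ differ by a variable that tends to zero in mean square. The latter converges in distribution to $N(0,\sigma^2(x))$, and hence so does the former. □

*Proof of Theorem 3* By Tonelli's theorem, the MISE is the integral of the MSE. Integrate (4), whose remainders are uniform on $[0,1]$. □

*Proof of Corollaries 1 and 3* Let $(A,\alpha,\beta)$ be $(\sigma^2(x),V(x),b^2(x))$ in the local case and $(C_1,C_2,C_3)$ in the global case. Let $R$ be the corresponding MSE or MISE of $\hat F_{m,n}$. By (4) and Theorem 3, whenever $m\to\infty$,

$$R=n^{-1}A-m^{-1/2}n^{-1}[\alpha+o(1)]+m^{-2}[\beta+o(1)]. \tag{8}$$

The hypotheses of the corollaries give $\alpha,\beta>0$. The function $y\mapsto-\alpha n^{-1}y^{-1/2}+\beta y^{-2}$ on $(0,\infty)$ is smallest at $y=(4\beta n/\alpha)^{2/3}$, where it equals $-\frac34[\alpha^4/(4\beta)]^{1/3}n^{-4/3}$. Substituting any $m$ asymptotic to this minimizer in (8) gives the stated expansions. The coefficient of $n^{-4/3}$ in the minimum is continuous in $(\alpha,\beta)$. Applying the same minimization to the bracketed coefficients in (8) thus gives the matching lower bound for every sequence $m\to\infty$. □

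*Proof of Theorem 4* We keep the notation of (8), which holds without any positivity assumption on $\alpha$ and $\beta$. Here $A>0$, $\theta=\alpha/A$ and $\gamma=\beta/A$. Write $R=n^{-1}A(1-\delta)$, so that

$$\delta=m^{-1/2}[\theta+o(1)]-m^{-2}n\,[\gamma+o(1)].$$

In every case considered, $mn^{-1/2}\to\infty$, and hence $\delta\to0$. The risk of $F_k$ is exactly $A/k$, so for large $n$,

$$i(n)=\Big\lceil\frac{n}{1-\delta}\Big\rceil,\qquad\text{and therefore}\qquad i(n)-n=\frac{n\delta}{1-\delta}+O(1).$$

This shows that $i(n)/n\to1$. Under (i), we have $m^{1/2}\delta\to\theta$ and $m^{-1/2}n\to\infty$, so the $O(1)$ term is negligible and the claim follows. Under (ii), we have $n^{1/3}\delta\to c^{-1/2}\theta-c^{-2}\gamma$, which gives the remaining claim. □

## References

Adell, J. A., Alcalá, J. T., Sangüesa, C. (2025). Random positive linear operators and their applications to nonparametric statistics. arXiv:2508.13931.

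Babu, G. J., Canty, A. J., Chaubey, Y. P. (2002). Application of Bernstein polynomials for smooth estimation of a distribution and density function. *Journal of Statistical Planning and Inference, 105*, 377–392.

Cressie, N. (1978). A finely tuned continuity correction. *Annals of the Institute of Statistical Mathematics, 30*, 435–442.

Gharbi, R., Jedidi, W., Khardani, S., Ouimet, F. (2025). A Bernstein polynomial approach for the estimation of cumulative distribution functions in the presence of missing data. arXiv:2510.07235.

Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Mathematica, 70*, 231–283.

Hodges, J. L., Jr., Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics, 41*, 783–801.

Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials. *Annals of the Institute of Statistical Mathematics, 64*, 919–943.

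Lorentz, G. G. (1986). *Bernstein polynomials* (2nd ed.). New York: Chelsea Publishing.

Lyu, G., Ouimet, F., Feng, C. (2026). Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.

Milewska, M., van der Hofstad, R., Zwart, B. (2022). Two more ways of spelling Gini coefficient with applications. arXiv:2201.12298.

Ouimet, F. (2021a). Asymptotic properties of Bernstein estimators on the simplex. *Journal of Multivariate Analysis, 185*, 104784. arXiv:2002.07758.

Ouimet, F. (2021b). On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators. *Journal of Mathematical Analysis and Applications, 499*, 125033. arXiv:2010.05146.

Ramasubban, T. A. (1958). The mean difference and the mean deviation of some discontinuous distributions. *Biometrika, 45*, 549–556.

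Toscani, G. (2022). On Fourier-based inequality indices. arXiv:2209.00515.
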